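# Excess Risk Bounds for Learning from Reported Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold classifier trained on random data has a random threshold. Yang, Payani and Naghizadeh use the law of this threshold in their ex-ante analysis of censored feedback, and suggest that a bank could estimate it by polling its branches. We ask the converse question: what do the thresholds reveal about the labels? Suppose that each of $M$ branches minimizes its training error on a Poisson($n$) sample and reports only its threshold. Given the distribution of the unlabeled features, we show that the law of the threshold determines the whole population. We then show that the minimax excess risk attainable from the $M$ reports is $(Mn)^{-1/2}+(Mn^2)^{-1/3}$, up to logarithmic factors. For $M\le n$, this is the rate of a learner who pools all the labels. No smoothness, margin or monotonicity assumption is made. Without the feature distribution, every aggregation rule has worst-case excess risk of order at least $n^{-1/2}$, however many branches report.

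## 1 Introduction

Under censored feedback, a decision maker observes the label of an applicant only after accepting them. A lender who sets a threshold from $n$ initial samples, and does not explore, never sees another label below it. Yang, Payani and Naghizadeh [1] quantify the resulting floor on generalization guarantees. Their ex-ante bounds average over the law $\mathbb P(\theta)$ of the learned threshold, which they propose that a bank's headquarters estimate from the thresholds of its branches.

This proposal raises a question of its own. Censored feedback hides labels but leaves features visible, so headquarters can know the distribution of credit scores without seeing a single repayment record. *Can it combine this knowledge with the branches' thresholds to find a much better threshold?* A threshold is one number summarizing $n$ labels, and the branch did not choose it to be informative.

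We show that the answer is yes. For any number of branches $M\le n$, the thresholds are as useful in the worst case as all $Mn$ labels, up to logarithmic factors.

**Our approach.** We invert the map from the risk curve to $\mathbb P(\theta)$. Its derivative is the Laplacian of a graph, in which the weight between two thresholds is the probability that both are empirically optimal. The difficulty is that the risk curve may be rough, while $M$ reports estimate $\mathbb P(\theta)$ accurately only on simple sets such as intervals. We resolve this by proving that the Green function of the graph is unimodal. Its level sets are therefore intervals, and interval probabilities suffice for a stable inversion.

**Summary of findings and contributions.**

1. We give exact formulas for $\mathbb P(\theta)$ and its derivative (Lemma 1), and show that it identifies the label distributions (Theorem 1).
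2. We prove a distribution-free stability bound for the inversion (Theorem 2).
3. We determine the minimax excess risk of learning from $M$ thresholds, up to logarithmic factors, for all $M$ and $n\ge4$ (Theorems 3 and 4).
4. We show that the mean, the median, and every other rule that ignores the feature distribution cannot improve on the worst-case rate of a single branch (Proposition 1).

## 2 Related Works

The closest work is [1, Section 7], from which we take the threshold model and the headquarters example. There, $\mathbb P(\theta)$ is an input to an error bound for one learner. We treat it as the observation from which the population is to be learned.

Our problem is also one of one-shot distributed learning. For smooth losses, averaging local minimizers can attain the pooled rate [2, 3]. For thresholds and other cube-root estimators, Banerjee, Durot and Sen [4] and Shi, Lu and Song [5] analyze averaging under smoothness conditions, with $M$ at most a small power of $n$. The former also show that its pointwise gains come with poor uniform performance. Other methods change what is communicated, using smoothed objectives or several rounds [6], or specially designed messages for convex losses [7]. Balcan et al. [8, Theorem 16] give a distribution-free one-round protocol for unions of intervals, which allows heterogeneous parties. At accuracy $(Mn)^{-1/2}$ it uses on the order of $\sqrt{Mn}$ numbers per party. We use one number, the unmodified empirical risk minimizer. To our knowledge, no earlier distribution-free guarantee for aggregating these minimizers has a rate that improves with $M$.

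Lastly, inverting choice probabilities is a classical idea in econometrics [9]. Berthet et al. [10] develop it for perturbed optimizers and prove asymptotic normality in fixed dimension. Theorem 1 uses the same convexity mechanism, but our choice set is a continuum and our bounds are finite-sample. The product form of the density of a maximizer goes back to Chernoff [11]. We also use the path-switching argument of Karlin and McGregor [12], and the standard method of bounding a Green function through capacities of its level sets [13].

## 3 Problem Setting

We keep the bank as a running example. Throughout, $n\ge4$, and $c,C$ denote positive absolute constants that may change between occurrences.

**The data.** An applicant has a real feature with continuous CDF $H$ and a label $Y\in\{0,1\}$. We replace the feature by its image under $H$, its rank $X$, which is uniform on $[0,1]$. The function $q(x)=\mathbb P(Y=1\mid X=x)$ is arbitrary. Let $R(x)$ be the 0-1 risk of accepting the applicants ranked above $x$, and put

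$$f(x)=n\big(R(0)-R(x)\big)=n\int_0^x(1-2q).$$

Populations thus correspond to the class $\mathcal F$ of $n$-Lipschitz functions with $f(0)=0$. The excess risk of $x$ is $(\max f-f(x))/n$.

**The learning algorithm.** A branch has a Poisson($n$) number of IID labeled samples. Let $S(x)$ be the number of its label 0 samples in $[0,x]$ minus the number of its label 1 samples there. Then $\mathbb ES=f$, and the empirical risk minimizers form the set

$$A=\{x:S(x)=\max S\}.$$

The branch breaks ties with a fair coin, taking $\theta$ to be $\theta^-=\inf A$ or $\theta^+=\sup A$. It does not need $H$ for this. On the feature scale, $\theta$ is a sample's feature, or $\mp\infty$ for accepting or rejecting everyone. We write $\pi_f$, or $\pi$, for the law of $\theta$.

**Remark 1.** In [1] the number of samples with each label is fixed. Our version describes applicants who arrive as a Poisson stream during a fixed training period.

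**Summary of problem setting.**

- *Stage I: Local Training.* $M$ branches sample independently from the same population and select $\theta_1,\dots,\theta_M$.
- *Stage II: Aggregation.* Headquarters knows $n$, $H$ and the thresholds. It sees no labels, and selects a threshold $\hat\theta$.

## 4 The Law of the Learned Threshold

Proofs not given in the text are in the Appendix. Define

$$\nu=\tfrac n2\,\mathrm{Leb}+\tfrac12\delta_0+\tfrac12\delta_1,\qquad g(x)=\mathbb P(x\in A),\qquad g(x,y)=\mathbb P(x,y\in A),$$

and $\kappa(x,y)=g(x,y)/(g(x)g(y))$. These functions are continuous, and $g(x,y)\ge e^{-n}$ because the sample may be empty. The associated Laplacian and energy are

$$\mathcal Lv(x)=\int\kappa(x,y)\big(v(x)-v(y)\big)\pi(dy),$$

$$\mathcal E(v,w)=\frac12\iint g(x,y)\big(v(x)-v(y)\big)\big(w(x)-w(y)\big)\,\nu(dx)\nu(dy).$$

**Lemma 1 (Law and Sensitivity).** *We have $\pi=g\nu$. If $f,f+D\in\mathcal F$, then $\partial_t\log g=\mathcal LD$ along the segment $f+tD$.*

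In particular, $\int v\,\mathcal Lw\,d\pi=\mathcal E(v,w)$. Integrating along the segment gives

$$\int D\,d(\pi_{f+D}-\pi_f)=\int_0^1\mathcal E_{f+tD}(D,D)\,dt\ \ge\ \frac{e^{-n}}2\iint\big(D(x)-D(y)\big)^2d\nu\,d\nu. \tag{1}$$

Since $D$ is continuous and $D(0)=0$, the right side vanishes only if $D=0$. This proves the following.

**Theorem 1 (Identification).** *The map $f\mapsto\pi_f$ is injective. Hence $n$, $H$ and the law of the threshold determine the label rates and both label-conditional feature distributions.*

The constant in (1) is too small to be statistically useful, so we need more structure. Fix $b\in[0,1]$ and let $\xi=\max S-S(b)$ be the number of excess training errors of $b$. For integers $T\ge0$, put

$$g_T(x)=\mathbb P(x\in A,\ \xi\le T),\qquad \pi_T=g_T\nu,\qquad m_T=\pi_T([0,1]).$$

**Lemma 2 (Structure of Ties).** *The following statements and their mirror images hold.*

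*(a) $\kappa(x,y)$ does not increase when the interval $[x,y]$ is enlarged.*

*(b) For $y\le y'$, the ratio $\kappa(x,y)/\kappa(x,y')$ is nondecreasing in $x\in[0,y]$.*

*(c) We have $m_T\ge\frac12\mathbb P(\xi\le T)$, and for all $x,y$,*

$$g(x,y)\ge\frac{g_T(x)g_T(y)}{2(T+1)m_T}.$$

*(d) The function $g(x)$ is Lipschitz, and $|g'|\le ng\,(2+\log(1/g))$ almost everywhere.*

Writing $v_T=m_T^{-1}\int v\,d\pi_T$, part (c) gives the Poincaré inequality

$$\int(v-v_T)^2\,d\pi_T\le2(T+1)\,\mathcal E(v,v). \tag{2}$$

## 5 Stability of the Inversion

Thresholds that are almost never selected cannot have their risk estimated well. We therefore work near good thresholds.

**Definition 1.** A point $b$ is an *anchor* for $f$ if, for some $a\in(0,\frac12]$,

$$f(x)-f(b)\le\min\{an|x-b|,\ 1/a\}\quad\text{for all }x.$$

Every maximizer of $f$ is an anchor. Let $V_z^-=\max_{[0,z]}S-S(z)$ and $V_z^+=\max_{[z,1]}S-S(z)$. These variables are independent, and we denote their CDFs by $P_z^\pm$.

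**Lemma 3 (Anchors).** *For an anchor $b$, the following statements and their mirror images hold.*

*(a) $P_b^+(T)\ge c\min\{1,(T+1)/\sqrt n\}$ for integers $T\ge0$.*

*(b) For $1/n\le\ell\le1$, with probability at least $c\sqrt\ell$ we have $S(x)<S(b)$ for all $x\ge b+\ell$.*

*(c) For $\ell>0$ and $s\ge1$, $\ \mathbb P\big(\max_{|x-b|\le\ell}S(x)-S(b)>Cs(1+\sqrt{n\ell})\big)\le e^{-s}$.*

*(d) Let $m_*=c_0/(n\log n)$, with $c_0$ a small absolute constant. Then $m_T\ge2m_*$ for all $T$. An interval $I\ni b$ with $\pi(I)\le m_*$ lies within $1/n$ of $b$, and $g\ge c/n$ on it.*

Together with (2), these estimates show that every interval around an anchor is well connected to the rest of the graph.

**Lemma 4 (Capacity).** *Let $I$ be an interval containing an anchor, with $m=\pi(I)\ge m_*$. If a bounded function $v$ equals 1 on $I$ and vanishes on a set of $\pi$-mass at least $\frac12$, then*

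$$\mathcal E(v,v)\ge\frac{c\sqrt{m/n}}{\log^2n}.$$

To keep the constraint $0\le q\le1$ in force later, we allow an extra term in the energy. For a positive continuous function $\rho$, let

$$\mathcal E_\rho(v,w)=\mathcal E(v,w)+\int_0^1\rho\,v'w'.$$

The *Green function* with pole $b$ is the function $G$ in the Sobolev space $W^{1,2}[0,1]$ satisfying

$$\mathcal E_\rho(G,v)=v(b)-\int v\,d\pi\qquad\text{for all }v\in W^{1,2}[0,1]. \tag{3}$$

By the Lax–Milgram theorem, it exists and is unique up to a constant. We normalize it to have $\pi$-median zero.

**Lemma 5 (Green Function).** *$G$ is nondecreasing on $[0,b]$ and nonincreasing on $[b,1]$. If $b$ is an anchor, then $G\ge-2e^n$, and there is $u_0\in[0,Cn\log^3n]$ such that $g\ge c/n$ on $\{G>u_0\}$ and*

$$\int_0^\infty\!\sqrt{\pi(G<-u)}\,du+\int_0^{u_0}\!\sqrt{\pi(G>u)}\,du\le C\sqrt n\log^3n,\qquad\int(G-u_0)_+\,d\pi\le C\log n.$$

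None of these bounds depends on $\rho$. They suggest comparing laws in the metric

$$d(\pi,\pi')=\sup_{I\text{ an interval}}\big|\sqrt{\pi(I)}-\sqrt{\pi'(I)}\big|.$$

**Theorem 2 (Stability).** *Let $f_0,f_1\in\mathcal F$ and $\delta>0$ satisfy $d(\pi_{f_0},\pi_{f_1})\le\delta$. For a sufficiently large absolute constant $C_1$, put*

$$\varepsilon=C_1\big(\sqrt n\,\delta+(n\delta^2)^{1/3}\big)\log^3n,\qquad h=\max\{\varepsilon^2,2\varepsilon\}/n. \tag{4}$$

*Then every maximizer of $f_1$ lies within distance $h$ of a point $x$ with $f_0(x)\ge\max f_0-\varepsilon$.*

The proof interpolates linearly between the two *laws* and tracks a corresponding path of risk curves. Lemma 5 bounds the speed of this path, so no second-order remainder has to be estimated.

## 6 Excess Risk Bounds from Reported Thresholds

### 6.1 The aggregation rule

Fix a failure probability $\gamma\in(0,1)$. Set $L=\log(Mn/\gamma)$ and $\delta=C_2\sqrt{L/M}$ for a large absolute constant $C_2$, and define $\varepsilon$ by (4). Let $\hat\pi$ be the empirical law of the reports. Headquarters proceeds as follows.

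1. Choose $\hat f\in\mathcal F$ minimizing $d(\pi_{\hat f},\hat\pi)$, and let $\hat x$ maximize $\hat f$.
2. If $\varepsilon\le2\sqrt L$, output $\hat\theta=\hat x$. Otherwise, output the reported threshold nearest to $\hat x$.

The minimum exists because $\mathcal F$ is compact and, by Lemma 1, $f\mapsto g$ is continuous in the uniform norm.

**Theorem 3 (Upper Bound).** *For every population and every $M\ge1$, with probability at least $1-\gamma$,*

$$R(\hat\theta)-\min R\le C\log^4\!\Big(\frac{Mn}\gamma\Big)\bigg[\underbrace{\frac1{\sqrt{Mn}}}_{\text{pooled-data rate}}+\underbrace{\frac1{(Mn^2)^{1/3}}}_{\text{resolution error}}\bigg].$$

The first term dominates exactly when $M\le n$. The guarantee holds even if the optimal threshold lies in the censored region of most branches.

### 6.2 Can headquarters do better?

**Theorem 4 (Lower Bound).** *For every $M\ge1$ and every rule based on $n$, $H$ and the reports, some population has*

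$$\mathbb E R(\hat\theta)-\min R\ge c\big[(Mn)^{-1/2}+(Mn^2)^{-1/3}\big].$$

*The first term remains a lower bound if headquarters receives all the labeled samples.*

The change of rate at $M=n$ is therefore real. Beyond it, the remaining error comes from dips in the risk curve that are narrower than the spacing of one branch's samples.

### 6.3 Is the feature distribution needed?

**Proposition 1.** *For all sufficiently large $n$, there are two populations whose reports have the same law on the feature scale, while every threshold has excess risk at least $c/\sqrt n$ in one of them.*

A rule that uses only the reports therefore has worst-case expected excess risk at least $c/(2\sqrt n)$ for every $M$. This covers averaging, majority vote, and any bias correction computed from the reports alone.

## 7 Conclusion, Limitations and Future Work

We showed that the law of the learned threshold, together with the unlabeled feature distribution, determines the population. For $M\le n$, a sample of $M$ thresholds nearly attains the worst-case rate of the pooled labels.

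**Model assumptions.** We assumed a common population, an exactly known $H$, Poisson sample sizes and symmetric tie-breaking. The last two make Lemma 1 exact. We have not treated fixed sample sizes or other tie-breaking rules, and the second term of the rate may depend on the rule.

**Other future work.** Our bounds differ by a factor $\log^4(Mn)$, and we do not know the correct power. We also make no claim about the computational cost of finding $\hat f$. Finally, the unimodality argument uses the order of the real line, so higher-dimensional classifiers would need a new idea.

## Appendix: Proofs

The walk $S$ has up-steps at rate $\lambda=(n+f')/2$ and down-steps at rate $\mu=(n-f')/2$. Mirror statements follow from the map $(X,Y)\mapsto(1-X,1-Y)$.

We use two standard formulas for a Poisson process $\Xi$ with finite intensity $\Lambda$ [14, Chapters 4 and 19]. The Mecke formula is

$$\mathbb E\sum_{p\in\Xi}\phi(p,\Xi)=\int\mathbb E\phi(p,\Xi+\delta_p)\,\Lambda(dp).$$

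The perturbation formula, for bounded $\phi$ and intensities $\Lambda+t\dot\Lambda$, is

$$\partial_t\mathbb E\phi(\Xi)=\int\mathbb E[\phi(\Xi+\delta_p)-\phi(\Xi)]\,\dot\Lambda(dp).$$

We also use Bernstein's maximal inequality for the martingale $S-f$. On any interval of length $\ell$, and for $s\ge1$,

$$\mathbb P\big(\operatorname{osc}(S-f)>C(\sqrt{n\ell s}+s)\big)\le e^{-s}. \tag{5}$$

For $j\ge0$, let $k_z(x,j)$ be the probability that $S(x)=S(z)+j$ and that $x$ maximizes $S$ between $x$ and $z$. Independence of increments gives $g(x)=P_x^-(0)P_x^+(0)$ and, for $x\le z\le y$,

$$g(x,y)=P_x^-(0)P_y^+(0)\sum_jk_z(x,j)k_z(y,j), \tag{6}$$

$$\mathbb P\big(y\in A,\ \max S-S(z)=j\big)=P_z^-(j)\,k_z(y,j)\,P_y^+(0). \tag{7}$$

### A.1 Proof of Lemma 1

An up-step inserted at $x$ becomes $\theta^-$ exactly when $x\in A$ before the insertion. The same holds for a down-step and $\theta^+$. By the Mecke formula, $\theta^-$ has density $\lambda g$ and an atom $g(0)$ at 0, while $\theta^+$ has density $\mu g$ and an atom $g(1)$ at 1. Averaging gives $\pi=g\nu$.

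The same argument on $[z,1]$, keeping track of the height of the maximum, gives

$$\mathbb P(V_z^+=j+1)=\int_z^1\lambda(y)k_z(y,j)P_y^+(0)\,dy, \tag{8}$$

$$\mathbb P(V_z^+=j)=\int_z^1\mu(y)k_z(y,j)P_y^+(0)\,dy+k_z(1,j).$$

Adding these, for $z<1$,

$$P_z^+(j+1)-P_z^+(j-1)=2\int_{(z,1]}k_z(y,j)P_y^+(0)\,\nu(dy). \tag{9}$$

By the perturbation formula, $\partial_tg(x)=\frac12\int_0^1D'(z)\Delta(z)\,dz$. Here $\Delta(z)$ is the probability of $\{x\in A\}$ with an up-step inserted at $z$, minus its probability with a down-step inserted there. For $z>x$, (6) and (9) give

$$\Delta(z)=P_x^-(0)\sum_jk_z(x,j)\big[P_z^+(j-1)-P_z^+(j+1)\big]=-2\int_{(z,1]}g(x,y)\,\nu(dy).$$

Symmetrically, $\Delta(z)=2\int_{[0,z)}g(x,y)\,\nu(dy)$ for $z<x$. Fubini's theorem yields

$$\partial_tg(x)=\int g(x,y)\big(D(x)-D(y)\big)\nu(dy)=g(x)\,\mathcal LD(x).\qquad\square$$

### A.2 Proof of Lemma 2

For $z\le y\le y'$ and $0\le i\le j$, we claim that

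$$k_z(y,j)\,k_z(y',i)\le k_z(y,i)\,k_z(y',j),\qquad k_z(y,j)\,P_z^+(i)\le k_z(y,i)\,P_z^+(j). \tag{10}$$

Run two independent copies of $-S$ from time $z$, started at heights $j$ and $i$. In the event measured by either left side, the first copy is at 0 at time $y$ and the second is nonnegative then. They never jump simultaneously, so they meet by time $y$. Exchanging their continuations after the first meeting preserves the joint law. It maps this event into the one measured by the right side, which proves (10).

**(a), (b).** By (10), $k_z(y,j)/k_z(y,0)$ is nondecreasing in $y\ge z$. By (6) and (7), for $x\le x'\le y$,

$$\frac1{\kappa(x,y)}=P_x^+(0)\sum_jP_x^-(j)\frac{k_x(y,j)}{k_x(y,0)},\qquad\frac{g(x,y)}{g(x',y)}=\frac{P_x^-(0)}{P_{x'}^-(0)}\sum_jk_{x'}(x,j)\frac{k_{x'}(y,j)}{k_{x'}(y,0)}.$$

Both expressions are nondecreasing in $y$. The first, with its mirror image, proves (a). The second rearranges to (b).

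**(c).** Inserting a down-step at a point of $A$ to the right of $b$ does not change $\xi$. The Mecke formula and $\mu\le n$ therefore give

$$\pi_T(B)\ge\tfrac12\mathbb P(\theta^+\in B,\ \xi\le T)\qquad\text{for }B\subset(b,1]. \tag{11}$$

Almost surely $\theta^+>b$ or $\theta^-<b$. Adding (11) to its mirror image gives $m_T\ge w_T/2$, where $w_j=\mathbb P(\xi\le j)=P_b^-(j)P_b^+(j)$.

For $x\le b\le y$, the sequences

$$\alpha_j=\frac{P_x^-(0)k_b(x,j)}{P_b^-(j)},\qquad\alpha'_j=\frac{P_y^+(0)k_b(y,j)}{P_b^+(j)}$$

are nonincreasing by (10). By (6) and (7),

$$g(x,y)=\sum_j\alpha_j\alpha_j'w_j,\qquad g_T(x)=\sum_{j\le T}\alpha_jw_j,\qquad g_T(y)=\sum_{j\le T}\alpha'_jw_j.$$

Chebyshev's sum inequality gives $g(x,y)\ge g_T(x)g_T(y)/W$, where $W=\sum_{j\le T}w_j\le2(T+1)m_T$.

For $b\le x\le y$, part (a) and $g_T(b)=g(b)$ give

$$g(x,y)\ge g(x)g(b,y)/g(b)\ge g(x)g_T(y)/W.$$

This suffices since $g\ge g_T$. The remaining case is symmetric.

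**(d).** Write $p=P_x^+(0)$ and $Z=\int_x^1\lambda(y)\mathbf 1\{S(y)=S(x)\}\,dy$. By (8), $\mathbb P(V_x^+=1)=\mathbb E[Z;V_x^+=0]$. The variable $Z$ is the compensator of the number of up-steps from level $S(x)$, and there are no such steps when $V_x^+=0$. The associated exponential supermartingale gives $\mathbb E[e^Z;V_x^+=0]\le1$. By Jensen's inequality, $\mathbb P(V_x^+=1)\le p\log(1/p)$.

The backward equation is $\partial_xp=\lambda p-\mu\,\mathbb P(V_x^+=1)$, so $|\partial_x\log p|\le n(1+\log(1/p))$. Adding the mirror bound proves (d). $\square$

### A.3 Proof of Lemma 3

We may assume $a\ge n^{-1/2}$, because a smaller $a$ can be replaced by $n^{-1/2}$ in Definition 1. With $e(r)=f(b+r)-f(b)$ and independent unit-rate Poisson processes $N_0,N_1$, we can represent

$$S(b+r)-S(b)=N_0\Big(\frac{nr+e(r)}2\Big)-N_1\Big(\frac{nr-e(r)}2\Big).$$

This is monotone in $e(r)$. It is thus bounded above by the walk $\bar S$ on $[0,\infty)$ obtained from $e(r)=\min\{anr,1/a\}$. That walk has bias $a$ until time $h_0=1/(na^2)$ and is symmetric afterwards.

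Let $\mathbb P_0$ be the law of the symmetric walk. The second moment of its likelihood ratio with respect to $\bar S$ is $\exp(nh_0a^2/(1-a^2))\le e^{4/3}$. By Cauchy–Schwarz,

$$\mathbb P(\bar S\in B)\ge e^{-4/3}\,\mathbb P_0(B)^2. \tag{12}$$

We claim that, from any starting time and for any integer $k\ge1$, the walk $\bar S$ rises by less than $k$ during the next unit of time with probability at least $c\min\{1,k/\sqrt n\}$.

- Suppose $k\ge1/a=\sqrt{nh_0}$. By (12), the walk rises by at most $k/2$ during the next time $h_0$ with probability at least $c$. It is symmetric afterwards, and the reflection principle gives the claim.
- Suppose $k<1/a$. By the gambler's ruin formula, with probability at least $cka$ the walk reaches distance $\lceil1/a\rceil$ from the forbidden level before touching it. The first case then contributes a factor $c/(a\sqrt n)$.

The claim proves (a). For (b), (12) gives $\mathbb P(\bar S(\ell)\le-\sqrt{n\ell})\ge c$, and we apply the claim from time $\ell$ with $k=\lceil\sqrt{n\ell}\rceil$. Part (c) follows from (5) and $\min\{an\ell,1/a\}\le\sqrt{n\ell}$.

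For (d), part (a) gives $g(b)\ge c/n$, and Lemma 2(c) gives $m_T\ge g(b)/2$. By Lemma 2(d) and Grönwall's inequality, $g\ge c/n$ within distance $1/(n\log n)$ of $b$. An interval that contains $b$ and leaves this window has mass at least $c/(n\log n)$. Taking $c_0$ small finishes the proof. $\square$

### A.4 Proof of Lemma 4

Let $b\in I$ be the anchor, and put

$$\ell=m+1/n,\qquad\psi(T)=\sqrt m\,\min\{1,(T+1)/\sqrt n\}.$$

By Lemma 3(c), we can take $T_*=\lceil C\sqrt n\log n\rceil$ so that $\mathbb P(\xi>T_*)$ is at most a small constant times $n^{-2}$. Since

$$1-m_T\le\nu([0,1])\,\mathbb P(\xi>T)\le n\,\mathbb P(\xi>T), \tag{13}$$

we have $m_T\ge3/4$ for $T\ge T_*$. We first find an integer $T_0\le CT_*$ such that

$$\frac{T_0+1}{\pi_{T_0}(I)}\le C\sqrt{n/m}\,\log^2n,\qquad m_T\ge c\,\psi(T)\quad\text{for all }T\ge T_0. \tag{14}$$

*Case 1: $I\subset[b-\ell,b+\ell]$.* Take $T_0=\lceil C(1+\sqrt{n\ell})\log n\rceil$. Lemma 3(c) gives $\pi(I)-\pi_{T_0}(I)\le m_*/2$, so $\pi_{T_0}(I)\ge m/2$. As $m\ge m_*$, the first bound in (14) follows.

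For $T\ge T_0$ we have $m_T\ge m/2$. Lemmas 2(c) and 3(a) also give $m_T\ge c\min\{1,(T+1)/\sqrt n\}^2$. The geometric mean of these estimates is the second bound.

*Case 2: otherwise.* By symmetry, assume $[b,b+\ell]\subset I$. Let $B$ be the event in Lemma 3(b), so that $\mathbb P(B)\ge c\sqrt\ell$. Let $j_0$ be an integer median of $V_b^+$ given $B$. Then

$$\mathbb P(B,\ j_0\le V_b^+\le T_*)\ge\mathbb P(B)/4.$$

Splitting this range into dyadic blocks, we find $j\in[j_0,T_*]$ with

$$\mathbb P(B,\ j\le V_b^+\le2j+1)\ge c\sqrt m/\log n.$$

Put $T_0=2j+1$. If the independent event $\{V_b^-\le j\}$ also occurs, then $\theta^+\in(b,b+\ell]$ and $\xi\le T_0$. By (11) and Lemma 3(a), $\pi_{T_0}(I)\ge c\,\psi(T_0)/\log n$, which gives the first bound.

For $T\ge T_0$ we have $P_b^+(T)\ge\mathbb P(B)/2\ge c\sqrt m$. Hence $m_T\ge\frac12P_b^-(T)P_b^+(T)\ge c\,\psi(T)$. This completes the proof of (14).

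Now let $T_{k+1}=2T_k+1$, and let $K=O(\log n)$ be the first index with $T_K\ge T_*$. Write $E=\mathcal E(v,v)$. We have $v=1$ on $I$, $\pi_{T_k}\le\pi_{T_{k+1}}$, and $\pi_{T_K}(v=0)\ge1/4$. So (2) gives

$$|1-v_{T_0}|^2\le\frac{2(T_0+1)E}{\pi_{T_0}(I)},\qquad|v_{T_k}-v_{T_{k+1}}|^2\le\frac{4(T_k+1)E}{m_{T_k}},\qquad v_{T_K}^2\le8(T_K+1)E.$$

By (14), the middle bound is at most $CE\sqrt{n/m}\,\max\{1,(T_k+1)/\sqrt n\}$. Summing the square roots of all these bounds yields $1\le C(n/m)^{1/4}\sqrt E\,\log n$. $\square$

### A.5 Proof of Lemma 5

**Unimodality.** On each side of $b$, equation (3) says that

$$(\rho G')'=\tfrac n2\,g\,(\mathcal LG+1),$$

and the right side is continuous. If $b\ne1$, it also gives $\rho G'+\frac12g(\mathcal LG+1)=0$ at 1. The mirror condition holds at 0 if $b\neq0$. Consequently,

$$\mathcal LG\le-1\quad\text{at every local maximum of }G\text{ other than }b. \tag{15}$$

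At a global maximum $\mathcal LG\ge0$, so the global maximum is at $b$.

Define $\bar G(y)=\max_{[y,1]}G$ for $y\ge b$, and $\bar G(y)=\max_{[0,y]}G$ for $y\le b$. We claim that $\mathcal L\bar G(y)\le-1$ wherever $\bar G(y)>G(y)$.

By symmetry, take $y>b$. Choose $y'>y$ with $G(y')=\bar G(y)$. This is a local maximum of $G$. The function $w=\bar G-\bar G(y)$ vanishes on $[y,y']$ and is nonpositive on $[y',1]$. Also, for some $x_0\le y$, it is nonpositive on $[0,x_0)$ and nonnegative on $[x_0,y]$. By (15) and $\bar G\ge G$,

$$\int_{[0,y]}\kappa(x,y')w(x)\,\pi(dx)+\int_{[y',1]}\kappa(x,y')w(x)\,\pi(dx)\ge1.$$

The second integral is nonpositive, so the first is positive. We now replace $\kappa(x,y')$ by $\kappa(x,y)$ in both.

The second integral does not decrease, by Lemma 2(a). In the first, the integrand is multiplied by $r(x)=\kappa(x,y)/\kappa(x,y')$, which is nondecreasing and at least 1 by Lemma 2(a,b). Since $rw\ge r(x_0)w$ on $[0,y]$, the first integral does not decrease either. The new sum is $-\mathcal L\bar G(y)$, which proves the claim.

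Let $v=\bar G-G\ge0$. Then $v(b)=0$. Moreover, $\bar G'v'=0$ almost everywhere, because $\bar G$ is locally constant on $\{v>0\}$. By (3),

$$\mathcal E_\rho(v,v)=\mathcal E_\rho(\bar G,v)-\mathcal E_\rho(G,v)=\int v\,(\mathcal L\bar G+1)\,d\pi\le0.$$

Thus $v=0$, and $G$ is unimodal.

**A flux inequality.** For a nondecreasing Lipschitz function $\chi$ with values in $[0,1]$, (3) gives

$$\mathcal E(G,\chi(G))\le1-\int\chi(G)\,d\pi. \tag{16}$$

Letting $\chi$ tend to an indicator, for $I=\{G>u\}$ or $I=\{G\ge u\}$ we get

$$\int_I\int_{I^c}\big(G(x)-G(y)\big)g(x,y)\,\nu(dy)\nu(dx)\le\pi(I^c). \tag{17}$$

**Middle levels.** Let $u_0=\inf\{u\ge0:\pi(G>u)\le m_*\}$. For $0<u<u_0$, put $v=\min(G_+,u)/u$. By (16), $u\,\mathcal E(v,v)\le\mathcal E(G,v)\le1$. Lemma 4, applied to the interval $\{G>u\}$, gives

$$\sqrt{\pi(G>u)}\le\min\{1,\ C\sqrt n\log^2n/u\}.$$

Hence $u_0\le Cn\log^3n$, and integration gives the stated bound over $(0,u_0)$.

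**High levels.** Let $I=\{G>u_0\}$, so that $\pi(I)\le m_*$. By Lemma 3(d), $g\ge c/n$ on $I$ and $\pi_T(I^c)\ge m_T/2$. For $T=\lceil C\log n\rceil$, Lemma 3(c) gives $g_T\ge g/2$ on $I$. Lemma 2(c) then yields

$$\int_{I^c}g(x,y)\,\nu(dy)\ge\frac{g(x)}{8(T+1)}\qquad(x\in I).$$

By (17), $\int(G-u_0)_+\,d\pi\le8(T+1)$.

**Low levels.** Let $u>0$, and suppose that $B=\{G<-u\}$ is nonempty. Then $0<\pi(B)\le\frac12$, and (17) implies

$$u\int_{\{G\ge0\}}\int_Bg(x,y)\,d\nu\,d\nu\le\pi(B).$$

Since $\kappa\ge e^{-n}$, this gives $u\le2e^n$.

If $1-m_T\le\pi(B)/2$, then $\pi_T(B)\ge\pi(B)/2$ and $\pi_T(G\ge0)\ge1/4$, so Lemma 2(c) gives $u\le16(T+1)$. Therefore $\pi(B)\le2(1-m_T)$ whenever $u>16(T+1)$. By (13) and Lemma 3(c),

$$\pi(G<-u)\le\min\{1,\ Cn\,e^{-cu/\sqrt n}\}.$$

The square root of this bound has integral at most $C\sqrt n\log n$. $\square$

### A.6 Proof of Theorem 2

Let $Q_t=(1-t)\pi_{f_0}+t\pi_{f_1}$ and $\beta=Q_1-Q_0$. We write $C_n$ for constants depending only on $n$.

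**Step 1: A bound for small sets.** With $\omega=(n\delta^2\log n)^{1/3}$, we show that

$$|\beta|\le C\omega\,(Q_0+Q_1+\nu/n). \tag{18}$$

Let $g^0,g^1$ be the $\nu$-densities of $Q_0,Q_1$, and set $\tilde g=g^0+g^1+2/n$. By Lemma 2(d), each $\log(g^i+1/n)$ is Lipschitz with constant $\Gamma=Cn\log n$.

Apply $d(Q_0,Q_1)\le\delta$ to an open subinterval of $(0,1)$ of length $\ell\le1/\Gamma$ adjacent to $x$. Comparing the averages of $g^i$ on it with their values at $x$ gives

$$|g^1-g^0|(x)\le C\delta\sqrt{\frac{\tilde g(x)}{n\ell}}+C\Gamma\ell\,\tilde g(x)\le C\tilde g(x)\Big(\frac\delta{\sqrt\ell}+\Gamma\ell\Big).$$

If $\Gamma\delta^2\le1$, the choice $\ell=(\delta/\Gamma)^{2/3}$ proves (18). Otherwise (18) is trivial.

**Step 2: A path inside $\mathcal F$.** For a signed measure $\varrho$ with total mass zero and bounded $\nu$-density, let $J\varrho(z)=\varrho([0,z])$ for $z<1$, extended continuously to 1. Then $\int v\,d\varrho=-\int_0^1v'\,J\varrho$.

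Fix $\sigma>0$. For each $t\in[0,1]$, we seek $\eta\in C[0,1]$ such that

$$\eta=J(\pi_\varphi-Q_t),\qquad\text{where}\quad\varphi(x)=n\int_0^x\tanh(\eta/\sigma). \tag{19}$$

Note that $\varphi\in\mathcal F$. The right side of the first equation depends continuously on $\eta$. It lies in the compact convex set of $n$-Lipschitz functions bounded by 1, so Schauder's theorem gives a solution. For two solutions, (1) gives

$$\int(\eta-\tilde\eta)(\varphi'-\tilde\varphi')=-\int(\varphi-\tilde\varphi)\,d(\pi_\varphi-\pi_{\tilde\varphi})\le0.$$

Since $\tanh$ is strictly increasing, the solution is unique. Denote its curve by $\varphi_t$.

By Lemma 1, the map $\eta\mapsto\eta-J(\pi_\varphi-Q_t)$ is continuously differentiable. Its derivative sends $\zeta$ to $\zeta-J(\mathcal LD\cdot\pi_\varphi)$, where

$$D'=\zeta/\rho,\qquad\rho=(\sigma/n)\cosh^2(\eta/\sigma).$$

This is the identity plus a compact operator. It is injective, because pairing it with $D'$ gives $\mathcal E_\rho(D,D)$, and hence it is invertible. By the implicit function theorem, $t\mapsto\varphi_t$ is continuously differentiable. Differentiating (19) shows that $D=\partial_t\varphi_t$ satisfies

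$$\mathcal E_\rho(D,v)=\int v\,d\beta\qquad\text{for all }v\in W^{1,2}[0,1], \tag{20}$$

with the energy taken at $\varphi_t$.

At the endpoints $t=i\in\{0,1\}$,

$$\int(\varphi_i-f_i)\,d(\pi_{\varphi_i}-\pi_{f_i})=\int\eta\,(f_i'-\varphi_i')\le n\int|\eta|\big(1-\tanh(|\eta|/\sigma)\big)\le n\sigma.$$

By (1) and the Lipschitz bound, $\varphi_i\to f_i$ uniformly as $\sigma\to0$.

**Step 3: The speed at an anchor.** Fix $t\in(0,1)$, and put $\tau=\min(t,1-t)$ and $\pi=\pi_{\varphi_t}$. Let $b$ be an anchor for $\varphi_t$, with Green function $G$. Put $B_u=\{G>u\}$ for $u>0$, and $B_u=\{G<u\}$ for $u<0$. By (3) and (20),

$$\Big|D(b)-\int D\,d\pi\Big|=\Big|\int G\,d\beta\Big|\le\int_{\mathbb R}|\beta(B_u)|\,du. \tag{21}$$

We first show that $Q_t$ and $\pi$ nearly agree on these sets. By (3), $\mathcal E_\rho(G,G)\le\operatorname{osc}G$. Using Lebesgue norms, $g(x,y)\ge e^{-n}$ and $\rho\ge\sigma/n$,

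$$(\operatorname{osc}G)^2\le C\,\Big\|G-\int_0^1G\Big\|_2\|G'\|_2\le C_n\sigma^{-1/2}\,\mathcal E_\rho(G,G).$$

Thus $\mathcal E_\rho(G,G)\le C_n\sigma^{-1/2}$. By (19), $|Q_t(B_u)-\pi(B_u)|$ is at most the sum of $|\eta|$ over $\{G=u\}$. Since $\eta^2/\rho\le n\sigma$, the coarea formula and Cauchy–Schwarz give

$$\int_{\mathbb R}|Q_t(B_u)-\pi(B_u)|\,du\le\int_0^1|\eta||G'|\le\sqrt{n\sigma\,\mathcal E_\rho(G,G)}\le C_n\sigma^{1/4}. \tag{22}$$

From now on, take $\sigma$ sufficiently small in terms of $n$.

By unimodality, each $B_u$ is a union of at most two intervals. Since $Q_0,Q_1\le Q_t/\tau$, the hypothesis gives

$$|\beta(B_u)|\le4\delta\sqrt{Q_t(B_u)/\tau}.$$

The range $[\min G,u_0]$ has length at most $C_n$. So (22), Cauchy–Schwarz and Lemma 5 bound the contribution of $u\le u_0$ to (21) by $C\delta\tau^{-1/2}\sqrt n\log^3n$.

For $u>u_0$, Lemma 5 gives $\nu(B_u)\le Cn\,\pi(B_u)$. Also, $Q_0+Q_1\le\min\{Q_t/\tau,\,2\nu\}$. By (18), (22) and Lemma 5, these levels contribute at most $C\omega\min\{1/\tau,n\}\log n$.

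Hence, at every anchor of $\varphi_t$,

$$\Big|D(b)-\int D\,d\pi\Big|\le s(t):=C\delta\tau^{-1/2}\sqrt n\log^3n+C\omega\min\{1/\tau,n\}\log n.$$

For $C_1$ large, $\int_0^1s(t)\,dt\le\varepsilon/4$.

**Step 4: Conclusion.** Let $\hat x$ maximize $f_1$, and put $a=\min\{1/2,1/\varepsilon\}$. Define

$$p(x)=\min\{an|x-\hat x|,\ \varepsilon\},\qquad\Delta(t)=\max\varphi_t-\max(\varphi_t-p).$$

Let $b_t$ maximize $\varphi_t$, and let $b_t'$ maximize $\varphi_t-p$. Both are anchors, because $p(x)-p(y)\le\min\{an|x-y|,1/a\}$.

The two maxima are Lipschitz in $t$. Wherever they are differentiable, their derivatives are $D(b_t)$ and $D(b_t')$. Step 3 therefore gives $|\Delta'(t)|\le2s(t)$ almost everywhere, and so $\Delta(0)\le\Delta(1)+\varepsilon/2$.

As $\sigma\to0$ we have $\Delta(1)\to0$, and we obtain

$$\max f_0-\max(f_0-p)\le\varepsilon/2.$$

A maximizer $x$ of $f_0-p$ thus has $f_0(x)\ge\max f_0-\varepsilon/2$ and $p(x)\le\varepsilon/2$. The latter implies $|x-\hat x|\le\varepsilon/(an)=h$. $\square$

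### A.7 Proof of Theorem 3

The relative Vapnik–Chervonenkis inequalities [15, Theorem 5.1] give, with probability at least $1-\gamma/2$ and for all intervals $I$,

$$|\hat\pi(I)-\pi_f(I)|\le C\sqrt{L/M}\,\sqrt{\max\{\hat\pi(I),\pi_f(I)\}}.$$

On this event $d(\pi_{\hat f},\hat\pi)\le d(\pi_f,\hat\pi)\le\delta/2$. Theorem 2 provides a point $x$ with $|x-\hat x|\le h$ and $f(x)\ge\max f-\varepsilon$.

If $\varepsilon\le2\sqrt L$, then $\max f-f(\hat x)\le\varepsilon+nh\le3\varepsilon\sqrt L$.

Otherwise $h=\varepsilon^2/n\ge1/n$. We claim that some report lies within $h$ of $\hat x$. This is clear if $h\ge1$. If $h<1$, apply Lemma 3(b) to $\hat f$ on both sides of $\hat x$. For $C_1$ large,

$$\pi_{\hat f}([\hat x-h,\hat x+h])\ge ch>\delta^2,$$

so $\hat\pi$ gives this interval positive mass. The output is therefore a report $\theta_i$ within $2h$ of $x$.

By (5) and a union bound, with probability at least $1-\gamma/2$, every branch's process $S_i-f$ oscillates by at most $C(\sqrt{nhL}+L)\le C\varepsilon\sqrt L$ on every interval of length $4h$. Since $S_i$ attains its maximum at $\theta_i$ or immediately to its left, $f(\theta_i)\ge f(x)-C\varepsilon\sqrt L$.

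In both cases the excess risk is at most $C\varepsilon\sqrt L/n$. Substituting (4) proves the theorem. $\square$

### A.8 Proof of Theorem 4

We use Le Cam's two-point bound. Suppose that the observations from one branch under two populations have squared Hellinger distance at most $c/M$, for a small $c$. If the two excess risks sum to at least $s$ at every threshold, then every rule has expected excess risk at least $s/4$ in one population.

For the first term, take $f(x)=\pm anx$ with $a=c/\sqrt{Mn}$. The full labeled samples of one branch have squared Hellinger distance at most $Cna^2$, and the excess risks sum to $a$.

For the second term, we may assume $M\ge n$. Let $\ell=c(Mn^2)^{-1/3}\le c/n$. Take the two populations $f=D$ given by

$$D(x)=n(\ell-|x-x_0|)_+,\qquad x_0\in\{1/3,\,2/3\}.$$

Their excess risks sum to at least $\ell$. We compare each with $f=0$ along the segment $tD$.

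Delete the steps of $S$ in the support of $D$. Their number $N$ is Poisson($2n\ell$), and what remains is an independent symmetric walk. Let $P_x^\circ$ be the analogue of $P_x^+$ for that walk. The reflection principle gives $P_x^\circ(j)\le(j+1)P_x^\circ(0)$, and $P_x^\circ(0)\le C/\sqrt n$ for $x\le3/4$. Therefore

$$e^{-2n\ell}P_x^\circ(0)\le P_x^+(0)\le P_x^+(1)\le\mathbb EP_x^\circ(1+N)\le CP_x^\circ(0).$$

The same bounds hold on the left. Hence $g\le C/n$ on the support of $D$. Moreover, (6) and (9) give, for every $x$,

$$\int\kappa(x,y)\,\pi(dy)=\frac12\Big[\frac{P_x^+(1)}{P_x^+(0)}+\frac{P_x^-(1)}{P_x^-(0)}\Big]\le C.$$

So $\mathcal L$ has norm at most $C$ on $L^2(\pi)$. By Lemma 1,

$$\|\partial_t\sqrt g\|_{L^2(\nu)}^2=\tfrac14\|\mathcal LD\|_{L^2(\pi)}^2\le C\|D\|_{L^2(\pi)}^2\le Cn^2\ell^3.$$

Integrating the norm in $t$ and using the triangle inequality, the two report laws have squared Hellinger distance at most $Cn^2\ell^3=Cc^3/M$. $\square$

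### A.9 Proof of Proposition 1

Fix a small absolute constant $a>0$. For $0\le s\le s_1=2\log n/n$, let $f_s$ have slope $n$ on $[0,s]$ and slope $-a\sqrt n$ afterwards. Increasing $s$ turns some down-steps near 0 into up-steps.

At $s=0$, comparison with the symmetric walk gives $g(0)\ge g(1)$, and the argument for (12) gives $g(1)\ge c/n$. At $s=s_1$, the value $g(1)$ has not decreased, while $g(0)\le e^{-ns_1}=n^{-2}$. By continuity, for large $n$ some $s$ has $g(0)=g(1)$. Fix this $s$.

We have

$$\pi([0,\tfrac14])\le\mathbb P\Big(\max_{[0,1/4]}S\ge\max_{[1/4,1]}S\Big).$$

The right side is no larger than at $s=0$, where the walk is within total variation distance $Ca$ of the symmetric one. By Donsker's theorem and the arcsine law, it is at most $\frac13+Ca+o(1)<\frac12$. Moreover, every rank $x\ge\frac14$ has excess risk at least $a/(8\sqrt n)$.

Give the applicant of rank $x$ the feature $\Psi(x)=\pi((0,x))/\pi((0,1))$. This is an increasing homeomorphism of $[0,1]$. On the feature scale, the reports $\pm\infty$ are equally likely, and a finite report is uniform on $(0,1)$. The bound above gives $\Psi(\frac14)<\frac12$. Thus every feature threshold at least $\frac12$ has excess risk at least $a/(8\sqrt n)$.

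Form the second population by reflecting the features about $\frac12$ and exchanging the labels. This reflects the law of the report, and so leaves it unchanged. In the second population, every threshold at most $\frac12$ has excess risk at least $a/(8\sqrt n)$. $\square$
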